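# Polynomial Kernels in Online Submodular Resource Allocation: The Optimal Ratios Are 5/9 and 1/2 under the Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sessa et al. (2021) allocate agents to resources so as to maximize an unknown monotone DR-submodular welfare of bounded kernel norm. Their polynomial-time algorithm secures half of the optimum, whereas exponential time secures all of it. We determine how much of this gap can be closed for polynomial kernels, assuming that planted clique is hard at every constant edge density. For cubic kernels, which their experiments use, and for every higher degree, the ratio 1/2 is optimal even when the polynomial is given to the algorithm. For quadratic kernels the optimal ratio is 5/9. We prove the lower bound and attain it, unconditionally, with a design that rewards pairs of agents. As the degree grows, their factor $1/(1+c)$ for curvature $c$ becomes optimal too. In our hard instances no agent may stay idle, and the kernel describes the welfare on feasible allocations only.

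## 1. Introduction

An operator who repositions shared vehicles every night learns the value of an allocation only by trying it. Sessa et al. (2021) make this task tractable through two assumptions. A kernel model lets the operator predict the welfare of untried allocations. Diminishing returns ensure that agents who each minimize their own regret reach a good allocation together. Their algorithm, D-SubUCB, obtains half of the optimal welfare, or a fraction $1/(1+c)$ when the curvature is at most $c$.

The kernel assumption is strong. A polynomial of constant degree can be learned from polynomially many observations, so there is no statistical obstacle to reaching the full optimum. Moreover, a submodular function that can be evaluated everywhere admits a $(1-1/e)$-approximation. One might therefore expect to improve on D-SubUCB by learning the welfare and then optimizing it more carefully.

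We show that, under a planted clique hypothesis, this fails from degree three on. The operator learns the welfare of *feasible* allocations. The diminishing-returns inequalities also involve infeasible ones, and it can be hard to find values there that fit what was learned. At degree two, the feasible values reveal enough to reach 5/9, and no more.

### 1.1. Related work

**Distributed resource allocation.** The factors $1/2$ and $1/(1+c)$ for equilibria go back to Vetta (2002), and the design of agents' rewards to Marden & Wierman (2013). Sessa et al. (2021) obtain these factors for unknown, context-dependent welfare. GP-MW (Sessa et al., 2019), run over all joint allocations, has ratio 1 but takes exponential time.

**Submodular optimization.** With unrestricted evaluations, the optimal ratio over a matroid is $1-1/e$ (Feige, 1998; Călinescu et al., 2011). Closest to our work, Pedramfar & Aggarwal (2026) prove that beating $1/(1+c)$ takes exponentially many queries when only bases can be evaluated. No such query bound can hold at constant degree, since polynomially many values determine the polynomial. We use two devices found in their proof. One is a function of the masses inside and outside a hidden set, which goes back to symmetry arguments (Vondrák, 2013). The other is a concave correction on a thin band of total masses.

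**Explicit objectives.** Dobzinski & Vondrák (2012) turn query bounds into computational ones using list-decodable codes, without controlling the degree. Du (2026) studies explicit polynomials that are themselves DR-submodular on the whole cube. Our polynomials only have to agree with such a function on the feasible set. Any function on an antichain has a submodular extension (Bhaskar & Kumar, 2018), so the difficulty lies in making the extension monotone and zero at the origin. Our complexity assumption is that of Hajek et al. (2015), who apply it to dense subgraphs.

### 1.2. Contributions

- Under Hypothesis 1 below, we show that no polynomial-time algorithm beats 5/9 for quadratic kernels, or 1/2 for kernels of degree at least three (Thm 1).
- We attain 5/9 for quadratic kernels, with noisy bandit feedback and adversarial contexts (Thm 2).
- Under the same hypothesis, we show that $1/(1+c)+\epsilon$ is out of reach at a degree depending only on $c$ and $\epsilon$ (Thm 3).

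### 1.3. Notation

We write $t_+=\max\{t,0\}$ and $\Delta_af(S)=f(S+a)-f(S)$. For an allocation $\mathbf x=(x^1,\dots,x^N)$, we put $\bar{\mathbf x}=\sum_ix^i$. The vectors $x^{-i}$ and $x^{-ij}$ omit the indicated agents.

## 2. Problem formulation

We use the model of Sessa et al. (2021) with finite action sets. Agent $i\in[N]$ has a set $\mathcal X^i\subset[0,1]^R$ of at most $K$ actions, and $\mathcal X=\prod_i\mathcal X^i$. The welfare is $\gamma=\sum_{r=1}^R\gamma^r$. For each context $z\in\mathcal Z$, each $\gamma^r(\cdot,z)$ vanishes at $\mathbf 0$ and is monotone and DR-submodular on $[0,2]^{NR}$. DR-submodularity means that the gain from raising a coordinate does not increase when the starting point increases.

In round $t$, an adversary picks $z_t$ based on the past, and the algorithm picks $\mathbf x_t\in\mathcal X$. The algorithm then sees $z_t$ and each $\gamma^r(\mathbf x_t,z_t)$ plus $\sigma$-sub-Gaussian noise, where $\sigma$ is a constant. On $\mathcal X\times\mathcal Z$, each $\gamma^r$ has norm at most $B$ in the reproducing kernel Hilbert space of a known kernel $k^r\le1$.

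**Def 1 (Degree).** *An instance has degree $p$ if each $k^r$ is the product of a polynomial kernel of degree $p$ in $\mathbf x$ and a kernel in $z$.*

In that case $\gamma(\cdot,z)$ agrees on $\mathcal X$ with a polynomial of degree at most $p$. As in the original model, the kernel says nothing outside $\mathcal X$, and $\mathcal X^i$ need not contain $\mathbf 0$. Our lower bounds need both features, because $1-1/e$ is achievable offline once partial allocations can be evaluated (Pedramfar & Aggarwal, 2026).

**Performance benchmark.** Let $\mathrm{OPT}=\max_{\mathbf x\in\mathcal X}\sum_{t=1}^T\gamma(\mathbf x,z_t)$.

**Def 2 (Attainable ratio).** *A ratio $\alpha$ is attainable on a class of instances if a randomized algorithm, running in time polynomial in $T$ and the instance size, guarantees*
$$\mathbb E\sum_{t=1}^T\gamma(\mathbf x_t,z_t)\ge\alpha\,\mathbb E[\mathrm{OPT}]-\mathrm{poly}(N,K,R,B)\,T^{1-\Omega(1)}.$$

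**Hypothesis 1 (Planted clique; Hajek et al., 2015).** *Fix any constant $q\in(0,1/2]$ and let $k\le n^{1/2-\Omega(1)}$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(n,q)$ from $G(n,q)$ with a clique added on $k$ uniformly random vertices.*

This is formally stronger than assuming the case $q=1/2$ alone.

## 3. Hard instances

### 3.1. Designing the welfare

Take a graph on a set $E$ of $R=N^3$ vertices, and split $E$ into fixed blocks $V_1,\dots,V_N$ of size $K=N^2$. Vertices are resources, and agent $i$ must place one unit on a vertex of $V_i$. An allocation is thus a set with one vertex per block.

For $S\subseteq E$, let $\mathrm{Cl}_j(S)$ be $N^{-j}$ times the number of ordered $j$-cliques in $S$. Let $\mathrm{Pa}(S)=N^{-3}\sum_{b\in S}\deg_S(b)^2$, which counts walks of length two. We use the following quantities.

| | $p=2$ | $p=3$ |
|---|---|---|
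| $\nu$ | $5/4$ | $1$ |
| $Q$ | $\mathrm{Cl}_2$ | $\frac32\mathrm{Cl}_2-3\,\mathrm{Pa}+\frac52\mathrm{Cl}_3$ |
| $P(u)$ | $u^2$ | $\frac32u^2-\frac12u^3$ |
| $I(d)$ | $2d$ | $3d(1-d)$ |
| $I^\circ(u,d)$ | $2(u+d)$ | $3(u+d)(1-u-d)+\frac32u^2$ |

On allocations, $Q$ is a polynomial of degree $p$ in $\bar{\mathbf x}$. If a fraction $u$ of the agents use the planted clique, then $Q\approx P(u)$. So $\nu+Q$ is about $\nu$ away from the clique and about $\nu+1$ on it. The task is to show that $\nu$ is large enough for this to be a legitimate welfare.

Call a function on $\mathcal X$ *extendable* if it is the restriction of a monotone submodular $f:2^E\to\mathbb R$ with $f(\emptyset)=0$.

**Proposition 1.** *Fix $p\in\{2,3\}$, $\eta>0$ and an integer $\lambda\ge1$. Let $q$ be a sufficiently small constant, and plant a clique of size $\lambda N$ in $G(N^3,q)$. With probability $1-o(1)$, the function $\nu+\eta+Q$ is extendable.*

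The main obstacle comes from vertices outside the clique. Such a vertex adds about $I(d)/N$ to $Q$ when a fraction $d$ of the agents choose its neighbors. Diminishing returns force its marginal value to be at least as large when those agents are absent, and this pushes $\nu$ up. At degree two the cost raises $\nu$ from 1 to 5/4. At degree three the term $-3\,\mathrm{Pa}$ keeps $I$ at most 3/4, while the triangle term restores the value of the clique.

### 3.2. Lower bounds

Let $k_p(\mathbf x,\mathbf x')=2^{-p}\big(1+\langle\bar{\mathbf x},\bar{\mathbf x}'\rangle/N\big)^p$.

**Thm 1.** *Assume Hypothesis 1. No ratio above 5/9 is attainable at degree 2, and no ratio above 1/2 is attainable at any fixed degree $p\ge3$. This holds for the kernel $k_p$, with one context and no noise, even if the algorithm is given the polynomial that equals the welfare on $\mathcal X$.*

The proofs are in Appendix A. As in the experiments of Sessa et al. (2021), each agent picks exactly one resource, and both welfare and kernel depend only on $\bar{\mathbf x}$. Unlike there, the agents have different action sets.

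## 4. Design choice and guarantees for quadratic kernels

At degree two, the welfare on $\mathcal X$ in a given round has the form $g(\mathbf x)=\sum_{i<j}g_{ij}(x^i,x^j)$. Let $\mathcal M$ be the local marginal polytope (Wainwright & Jordan, 2008). Its points are families $\mu=(\mu_{ij})$ of distributions on pairs of actions with consistent marginals $\mu_i$. Such a family need not come from a joint distribution, and $\mathcal M$ has a description of polynomial size.

The idea is as follows. Suppose that $\mu$ promises much more welfare than independent sampling from its marginals delivers. Then each action is valuable next to suitable actions of the others. It is therefore also valuable when the others are absent, which forces the independent sample to have high welfare after all. We mix the promised welfare, with weight 3/5, and the total welfare rewards of D-SubUCB, with weight 2/5. Optimizing an auxiliary objective in this way is in the spirit of Filmus & Ward (2014).

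Let $\hat\gamma^r_{t-1}$ and $\sigma^r_{t-1}$ be the kernel ridge mean and standard deviation after $t-1$ rounds, with regularization 1. Let $g^r_t$ be the maximum information gain, and set
$$\beta^r_t=B+\sigma\sqrt{2\big(g_t^r+\log(2R/\delta)\big)},\qquad \Gamma=RB.$$
Define $\mathrm{ucb}_t$ and $\mathrm{lcb}_t$ as $\sum_r(\hat\gamma^r_{t-1}\pm\beta^r_t\sigma^r_{t-1})(\cdot,z_t)$, clipped to $[0,\Gamma]$.

**Algorithm 1 (Pairwise design).** Start from any $\mu\in\mathcal M$. In round $t$:

1. Draw $\mathbf x_t$ and $\hat{\mathbf x}$ independently from $\prod_i\mu_i$.
2. With probability 1/2, pick a uniform pair $i<j$ and redraw $(x_t^i,x_t^j)$ from $\mu_{ij}$.
3. Play $\mathbf x_t$, observe the feedback, and compute the pair rewards
$$f_t^{ij}(a,b)=\tfrac35\,\mathrm{ucb}_t(a,b,\hat x^{-ij})-\tfrac{3N-8}{5(N-1)}\big[\mathrm{lcb}_t(a,\hat x^{-i})+\mathrm{lcb}_t(b,\hat x^{-j})\big].$$
4. Replace $\mu$ by the Euclidean projection of $\mu+f_t/(\Gamma K\sqrt T)$ onto $\mathcal M$.

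**Thm 2.** *On every instance of degree 2 with $N\ge3$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\gamma(\mathbf x_t,z_t)\ge\frac59\,\mathrm{OPT}-2N^2\sum_{t=1}^T\sum_{r=1}^R\beta_t^r\sigma^r_{t-1}(\mathbf x_t,z_t)-O\Big(\Gamma N^2\big(K+\sqrt{\log(2/\delta)}\big)\sqrt T\Big).$$

The proof is in Appendix B. Since $\sum_t\sigma^r_{t-1}(\mathbf x_t,z_t)=O(\sqrt{Tg^r_T})$ (Srinivas et al., 2010), the error has the same $g^r_T\sqrt T$ growth as that of D-SubUCB. The price is larger polynomial factors and a centralized projection.

**Corollary 1.** *Assume Hypothesis 1. Consider instances of fixed degree $p$ with $g_T^r\le\mathrm{poly}(N,K,R,\log T)$, a class that includes all single-context instances of that degree. The largest attainable ratio is $1$ for $p=1$, $5/9$ for $p=2$, and $1/2$ for $p\ge3$.*

## 5. Finer guarantees: Bounded curvature

With one context, the two game curvatures of Sessa et al. (2021) both equal
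$$c=1-\min_j\frac{\partial_j\gamma(2\cdot\mathbf 1)}{\partial_j\gamma(\mathbf 0)},$$
and D-SubUCB has ratio $1/(1+c)$. No larger factor holds for all polynomial kernels.

**Thm 3.** *Assume Hypothesis 1. For every $c\in(0,1]$ and $\epsilon>0$ there is a degree $p$ such that $1/(1+c)+\epsilon$ is not attainable on instances with kernel $k_p$ and curvature at most $c$. This holds with one context, no noise, and the polynomial given to the algorithm.*

The proof is in Appendix C.

## 6. Conclusion

Under Hypothesis 1, the worst-case ratio of D-SubUCB is the best possible for polynomial kernels of degree at least three, although the welfare can be learned completely on the feasible set. For quadratic kernels it improves to exactly 5/9. We leave open the dependence on curvature at a fixed degree, the case of identical action sets, and whether a worst-case complexity assumption suffices.

## References

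Abbasi-Yadkori, Y. *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta, 2013.

Bhaskar, U. and Kumar, G. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.

Călinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Dobzinski, S. and Vondrák, J. From query complexity to computational complexity. *STOC*, 2012.

Du, D. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

Hajek, B., Wu, Y., and Xu, J. Computational lower bounds for community detection on random graphs. *COLT*, 2015.

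Marden, J. R. and Wierman, A. Distributed welfare games. *Operations Research*, 2013.

Pedramfar, M. and Aggarwal, V. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2026.

Sessa, P. G., Bogunovic, I., Kamgarpour, M., and Krause, A. No-regret learning in unknown games with correlated payoffs. *NeurIPS*, 2019.

Sessa, P. G., Bogunovic, I., Krause, A., and Kamgarpour, M. Online submodular resource allocation with applications to rebalancing shared mobility systems. *ICML*, 2021.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

Vetta, A. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

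Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Material

## A. Supplementary material for Section 3

We first prove four lemmas, and then Proposition 1 and Thm 1. Throughout, $N$ is large compared with all constants, and $L=\lceil\log^2N\rceil$.

### A.1. Typical graphs and subgraph counts

Let $\mathcal P$ be the planted clique, with $\mathcal P=\emptyset$ if none was planted. Call the other vertices *ordinary*. For $S\subseteq E$ and $e\in E$, put
$$s=\frac{|S|}N,\qquad u=\frac{|S\cap\mathcal P|}N,\qquad y=s-u,\qquad d_e=\frac{|\{b\in S\setminus\mathcal P:b\sim e\}|}N.$$

**Def 3.** *For $\zeta\in(0,1)$ and $C\ge1$, the graph is $(\zeta,C)$-typical if:*

- *(T1) each block contains at most $L$ planted vertices;*
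- *(T2) each ordinary vertex has at most $\zeta N$ planted neighbors;*
- *(T3) for each $S$ with $|S|\le CN$, at most $L$ vertices $e$ have $d_e(S)>\zeta$.*

**Lemma 1.** *If $|\mathcal P|\in\{0,\lambda N\}$ and $q\le\zeta/(4\max\{C,\lambda\})$, the graph is $(\zeta,C)$-typical with probability $1-o(1)$.*

*Proof.* A given block violates (T1) with probability at most $\lambda^L/L!$. A given vertex violates (T2) with probability $e^{-\Omega(N)}$. Union bounds give both properties.

For (T3), fix $S\subseteq E\setminus\mathcal P$ with $|S|\le CN$ and a set $W$ of $L$ vertices. If $d_e>\zeta$ for all $e\in W$, then at least $L(\zeta N-L)\ge\zeta NL/2$ edges join $W$ to $S\setminus W$. This count is a sum of at most $CNL$ independent indicators, with total mean at most $\zeta NL/4$. By Hoeffding's inequality, the event has probability $e^{-\Omega(NL)}$. There are only $e^{O(N\log N)}$ pairs $(S,W)$. ∎

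**Lemma 2.** *In a $(\zeta,C)$-typical graph, let $|S|\le N$ and $a\notin S$. Then*
$$Q=P(u)+O(\zeta),\qquad N\Delta_aQ=O(\zeta)+\begin{cases}I(d_a),&a\notin\mathcal P,\\ I^\circ(u,d_a),&a\in\mathcal P.\end{cases}$$
*For $j\ge3$, also $\mathrm{Cl}_j=u^j+O_j(\zeta)$ and $N\Delta_a\mathrm{Cl}_j=ju^{j-1}1_{a\in\mathcal P}+O_j(\zeta)$. The second differences of $Q$ and $\mathrm{Cl}_j$ at $S$ are $O(N^{-2})$ and $O_j(N^{-2})$, respectively.*

*Proof.* By (T3), the number of edges in $S$ with an ordinary endpoint is at most $N\sum_{b\in S}d_b=O(\zeta N^2)$. Discarding the tuples that use such an edge gives $\mathrm{Cl}_j=u^j+O_j(\zeta)$ for $j\ge2$, and $\mathrm{Pa}=u^3+O(\zeta)$.

By (T2), $D_a:=\deg_S(a)/N=d_a+u1_{a\in\mathcal P}+O(\zeta)$. Direct counting gives
$$N\Delta_a\mathrm{Cl}_2=2D_a,\qquad N\Delta_a\mathrm{Pa}=D_a^2+2N^{-2}\big|\{(b,e)\in S^2:a\sim b\sim e\}\big|+O(1/N).$$
Also, $N\Delta_a\mathrm{Cl}_j$ is $j$ times the value of $\mathrm{Cl}_{j-1}$ on the neighbors of $a$ in $S$. Discard the same edges and apply (T2). This gives $N\Delta_a\mathrm{Pa}=D_a^2+2u^21_{a\in\mathcal P}+O(\zeta)$ and the stated formula for $j\ge3$. The formulas for $Q$ follow by substitution.

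A second difference counts tuples through two prescribed vertices, which proves the last claim. ∎

### A.2. Two-variable profiles

Let $\mathcal T=\{(u,v)\in\mathbb R_+^2:u+v\le1\}$. Derivatives on $\mathcal T$ are those of the restriction to $\mathcal T$.

**Lemma 3.** *For $p\in\{2,3\}$ there is a Lipschitz, monotone, DR-submodular $F:\mathbb R_+^2\to[0,9/4]$ with Lipschitz gradient on $\mathcal T$ and $F(u,1-u)=\nu+P(u)$, such that on $\mathcal T$*
$$0\le I(1-u-v)\le\partial_vF(u,v),\qquad0\le I^\circ(u,1-u-v)\le\partial_uF(u,v).\tag{1}$$

*Proof.* We define $F$ on $[0,1]^2$ and extend it by capping both arguments at 1. Capping preserves monotonicity and DR-submodularity.

For $p=2$, take
$$F=\tfrac14+2u+v-uv-\tfrac14(1-u-2v)_+^2.$$
Then $\partial_uF=2-v+\frac12(1-u-2v)_+$ and $\partial_vF=1-u+(1-u-2v)_+$. Both are nonnegative and nonincreasing, and they satisfy (1). Also $F(0,0)=0$, $F(1,1)=9/4$ and $F(u,1-u)=5/4+u^2$.

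For $p=3$, write $\bar v=1-v$ and $t=\bar v-u$, and take
$$F=1+u-\bar v(1-u)(1-\tfrac u2)-\tfrac12u\bar v^2t_+.$$
Then $F(0,0)=0$, $F(1,1)=2$ and $F(u,1-u)=1+P(u)$. Where $t<0$, the partial derivatives are $1+\bar v(\frac32-u)$ and $(1-u)(1-\frac u2)$, which are nonnegative and nonincreasing. Where $t>0$,
$$\partial_{uu}F=\bar v^2-\bar v,\qquad\partial_{vv}F=u^2-3u\bar v,\qquad\partial_{uv}F=u-\tfrac32+\tfrac32\bar v^2-2u\bar v.$$
All three are nonpositive. For the last, which is linear in $u$, check $u=0$ and $u=\bar v$. On leaving $\mathcal T$, both partial derivatives drop by $\bar v^3/2$. Hence $F$ is monotone and DR-submodular.

On $\mathcal T$ we have
$$\partial_vF-3t(1-t)=(3+\tfrac32u)t^2-(3-2u^2)t+\tfrac12(2-3u+u^2+u^3).$$
The discriminant of this quadratic in $t$ is the negative of
$$3-12u+9u^2+9u^3-u^4=(3-14u+17u^2)+2u(2u-1)^2+u^3(1-u)>0.$$
This proves the first part of (1). For the second,
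$$I^\circ(u,t)\le3\bar v-\tfrac32\bar v^2=P'(\bar v)=(\partial_uF-\partial_vF)(\bar v,v)\le\partial_uF(u,v).\qquad∎$$

### A.3. Absorbing a small error

For $h:\mathcal X\to\mathbb R$, a *first difference* is the change in $h$ when one agent switches action. A *mixed difference* is the change in a first difference when another agent switches.

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Let $2/N\le\omega\le1/4$. Suppose that $h$, its first differences and its mixed differences are bounded in absolute value by $\delta\omega$, $\delta/N$ and $\delta/(\omega N^2)$, respectively. Then $h+c_0\delta$ has a monotone submodular extension that vanishes at $\emptyset$ and has marginal values $O(\delta/N)$.*

*Proof.* Let $n_i=|S\cap V_i|$. Draw the $x^i$ independently, uniformly from $S\cap V_i$ if $n_i>0$ and from $V_i$ otherwise. Put $H(S)=\mathbb Eh(\mathbf x)$. For $a\in V_i$, let $h_a$ be this expectation with $x^i$ fixed to $a$. For distinct $a,b\in V_i\setminus S$,
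$$\Delta_aH=\frac{h_a-H}{n_i+1},\qquad\Delta_a\Delta_bH=-\frac{h_a+h_b-2H}{(n_i+1)(n_i+2)}.$$
For $a,b$ in different blocks, $\Delta_a\Delta_bH$ is an average of mixed differences.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi_0(0)=1$, and put $\chi=\chi_0((s-1)/\omega)$. By the product rule, for an absolute constant $c_1$,
$$|\Delta_a(\chi H)|\le\frac{c_1\delta}N,\qquad\Delta_a\Delta_b(\chi H)\le\frac{c_1\delta}{\omega N^2}+\frac{2\delta\,1_{b\in V_i}}{N(n_i+1)(n_i+2)}\qquad(a\in V_i).$$
The second difference vanishes unless $[s,s+2/N]\subseteq[1-2\omega,1+2\omega]$.

Let $\phi(0)=0$. Let $\phi'$ fall linearly from $5c_1\delta$ to $c_1\delta$ on that interval and be constant on either side. Then
$$\chi H+\phi(s)+\frac{2\delta}N\sum_i\sum_{k=1}^{n_i}\frac1k$$
is monotone and submodular, because its last two summands cancel the two bounds on the second difference. It vanishes at $\emptyset$ and equals $h+\phi(1)+2\delta$ on $\mathcal X$. Take $c_0=5c_1+2$ and add the nonnegative multiple of $s$ that brings the constant to $c_0\delta$. ∎

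### A.4. Proof of Proposition 1

We use $F$ on most blocks. When a vertex has unusually many neighbors in $S$, we switch its block to different marginal values. These values are smaller, so the switch respects diminishing returns. By (T3) few blocks are switched, so the switch barely affects the others. Lemma 4 then removes the remaining error.

Fix a small $\epsilon>0$ and put $C=\lceil10/\epsilon\rceil$. By Lemma 1 we may assume that the graph is $(\zeta,C)$-typical, where $\zeta\le\epsilon/2$ is chosen at the end. Constants in $O(\cdot)$ are absolute, those in $O_\epsilon(\cdot)$ depend only on $\epsilon$, and $\tilde O(\cdot)$ hides such constants and powers of $\log N$. All estimates are uniform over sets of size at most $CN$, which are the only sets considered before Step 4.

**Step 1: Smoothing.** For $\xi\in\mathbb R^3_+$, let
$$J_0(\xi)=\max\{I(d):(u,d,n)\ge\xi,\ u+d+n=1\},$$
with value 0 if the set is empty. Define $J_0^\circ$ in the same way from $I^\circ(u,d)$. Let $U=(U_1,U_2,U_3)$ have independent coordinates with a smooth density compactly supported in $(0,1)$. With $\beta=1-4\epsilon$, put
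$$\tilde F(u,v)=\mathbb EF(\beta u+\epsilon U_1,\beta v+\epsilon U_3),\qquad J(\xi)=\beta\,\mathbb EJ_0(\beta\xi+\epsilon U),$$
and define $J^\circ$ likewise. These functions are smooth near their domains, and their derivatives up to order three are $O_\epsilon(1)$. The function $\tilde F$ is nonnegative, monotone and DR-submodular. The functions $J$ and $J^\circ$ are nonnegative and nonincreasing. For $0\le d\le y$, we also have:

- **(a)** $J(u,0,y)\le\partial_v\tilde F(u,y)$ and $J^\circ(u,0,y)\le\partial_u\tilde F(u,y)$.
- **(b)** $J(u,d,y-d)\ge J(u,0,y)-3\epsilon$.
- **(c)** If $1-\epsilon\le u+y\le1$, then $\nabla^2\tilde F(u,y)=O(1)$ and, up to errors $O(\epsilon)$,
$$\tilde F(u,y)=\nu+P(u),\qquad(\partial_u\tilde F-\partial_v\tilde F)(u,y)=P'(u),$$
$$J(u,d,y-d)=I(d),\qquad J^\circ(u,d,y-d)=I^\circ(u,d).$$

For (a), inequality (1) and DR-submodularity give $J_0(u,d,n)\le\partial_vF(u,n)$ and $J_0^\circ(u,d,n)\le\partial_uF(u,n)$ almost everywhere. Now average.

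For (b), note that $J_0(u,d,n)=\max_{[d,d+t]}I$ when $t=1-u-d-n\ge0$. This is at least $\max_{[0,t]}I$. That is clear for $I=2d$. For $I=3d(1-d)$, it holds because $[d,d+t]$ contains a point between $t'$ and $1-t'$ for each $t'\in[0,t]$. For fixed $U$, the two sides of (b) have the same $t$. The right side uses the interval $[\epsilon U_2,\epsilon U_2+t]$, and $I$ is 3-Lipschitz. This proves (b).

For (c), all averaged points have coordinate sum in $[1-5\epsilon,1)$. There $\nabla F$ is Lipschitz, and each maximum ranges over points within distance $O(\epsilon)$ of $(u,d,y-d)$.

**Step 2: The set function.** Let $M=L^2$, $\rho=1-1/M$ and $\kappa(r)=\sum_{k=0}^{r-1}\rho^k\le\min\{r,M\}$. Put
$$o_i=|S\cap V_i\cap\mathcal P|,\qquad r_i=|(S\cap V_i)\setminus\mathcal P|,\qquad v=\frac1N\sum_i\kappa(r_i).$$
Let $\theta$ be smooth and nondecreasing, equal to 0 below $\epsilon$ and to 1 above $2\epsilon$. The switch of block $i$ is
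$$\theta_i=\theta\Big(\frac1L\log\sum_{e\in V_i}\exp(Ld_e)\Big).$$
Its argument lies between $\max_{e\in V_i}d_e$ and this maximum plus $o(1)$.

Let $\tau(d)=\int_0^d\theta(t-\epsilon)\,dt$. Then $\tau=0$ on $[0,2\epsilon]$, $0\le\tau'\le1$, and $d-3\epsilon\le\tau(d)\le d$. For ordinary $e$, put $J_e=J(u,\tau(d_e),y-\tau(d_e))$. For planted $e$, use $J^\circ$ in place of $J$. Put $J_*=J(u,0,y)$. Define
$$w=\frac1N\sum_i(1-\theta_i)\big(o_i,\kappa(r_i)\big)\in\mathbb R^2_+,$$
$$Y=\frac1N\sum_i\theta_i\Big[\kappa(r_i)J_*+\rho^{r_i-1}\sum_{e\in(S\cap V_i)\setminus\mathcal P}(J_e-J_*)+\sum_{e\in S\cap V_i\cap\mathcal P}J_e\Big],$$
$$f=\tilde F(w)+Y+4\epsilon v+\epsilon\Big(2s-\frac{s^2}{2C}\Big).\tag{2}$$

For planted $a$, put $\pi_a=1$ and $\mathbf e_a=(1,0)$. For ordinary $a\in V_i$, put $\pi_a=\rho^{r_i}$ and $\mathbf e_a=(0,1)$. Write $\partial_a$ for the derivative along $\mathbf e_a$. We record three facts.

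- **(i)** Each $\theta_i$ is nondecreasing in $S$. Each $J_e$ is nonincreasing, since its three arguments are nondecreasing.
- **(ii)** If $\theta_i>0$, then some $e\in V_i$ has $d_e>\zeta$. If $e$ is ordinary and $J_e\ne J_*$, then $d_e>\zeta$. By (T3), there are at most $L$ such blocks and at most $L$ such vertices.
- **(iii)** If $\theta_i<1$, then $d_e<2\epsilon$ and $\tau(d_e)=0$ for all $e\in V_i$. In that case $J_e\le\partial_e\tilde F(w)$, by (a) and $w\le(u,y)$. It also follows that $\theta_i(J_e-J_*)=J_e-J_*$ for ordinary $e\in V_i$, whatever the value of $\theta_i$.

**Step 3: Monotonicity and submodularity.** Fix $S$ and distinct $a\in V_i$, $b\in V_j$ outside $S$. Apply (T3) to $S+a+b$, and use (ii) and (T1). On the four sets involved, $NY$ and the coordinates of $N(w-(u,v))$ are then signed sums of $O(L^2)$ products $c\varphi$. Here $c$ is one of the counters
$$o_l,\qquad\kappa(r_l),\qquad1_{e\in S},\qquad\rho^{r_l-1}1_{e\in S},$$
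and $\varphi$ is one of $\theta_l$, $\theta_lJ_*$, $\theta_lJ_e$ and $J_e-J_*$.

Each counter is at most $M$. Each $\varphi$ is bounded, with first differences $O_\epsilon(1/N)$ and second differences $\tilde O(N^{-2})$. Indeed, $u$, $y$ and $d_e$ are additive with increments at most $1/N$. The soft maximum has gradient of $\ell_1$-norm 1, and the absolute entries of its Hessian sum to at most $2L$. Therefore
$$\Delta_a(c\varphi)=\varphi\,\Delta_ac+\tilde O(1/N),$$
$$\Delta_a\Delta_b(c\varphi)=(\varphi+o(1))\,\Delta_a\Delta_bc+\Delta_ac\,\Delta_b\varphi+\Delta_bc\,\Delta_a\varphi+\tilde O(N^{-2}).\tag{3}$$

Adding a planted $a$ raises $o_i$ and its own counter by 1. Adding an ordinary $a$ raises $\kappa(r_i)$ and its own counter by $\pi_a$. It also changes the counters of the other ordinary vertices in $S\cap V_i$ by $O(1/M)$ each. At most $L$ of these matter, and $L/M=o(1)$. Using (iii), we get
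$$\Delta_aw=\pi_a(1-\theta_i)\mathbf e_a/N+\tilde O(N^{-2}),$$
$$N\Delta_a\big[\tilde F(w)+Y\big]=\pi_a\big[(1-\theta_i)\partial_a\tilde F(w)+\theta_iJ_a\big]+o(1).\tag{4}$$
These first-order estimates need only $|S|<CN$. Together with the last term of (2), they give $\Delta_af\ge\epsilon/(2N)$.

Now let $\psi=\rho^{r_i}/(MN)$ if $a,b$ are ordinary and $i=j$, and let $\psi=0$ otherwise. If $\psi=0$, every counter has second difference zero. Otherwise the second difference is $-N\psi$ for $\kappa(r_i)$ and for the counters of $a$ and $b$. It is $O(N\psi/M)$ for the counters of the other ordinary vertices in $S\cap V_i$, and zero for the rest. So (3) gives
$$\Delta_a\Delta_bY=-\psi\big[\theta_i(J_a+J_b-J_*)+o(1)\big]+\frac{\pi_a\Delta_b(\theta_iJ_a)+\pi_b\Delta_a(\theta_jJ_b)}N+o(N^{-2}),$$
$$\Delta_a\Delta_bw=-\psi\big(0,\,1-\theta_i+o(1)\big)-\frac{\pi_a(\Delta_b\theta_i)\mathbf e_a+\pi_b(\Delta_a\theta_j)\mathbf e_b}N+o(N^{-2}).$$
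By Taylor's theorem,
$$\Delta_a\Delta_b\tilde F(w)=\big(\nabla\tilde F(w)+o(1)\big)\cdot\Delta_a\Delta_bw+(\Delta_aw)^\top\nabla^2\tilde F(w)\,\Delta_bw+o(N^{-2}).$$
The Hessian term is at most $o(N^{-2})$, because the Hessian has nonpositive entries and the leading terms of $\Delta_aw$ and $\Delta_bw$ are nonnegative. When $\psi>0$, property (b) gives $J_a+J_b-J_*\ge-3\epsilon$. Adding up,
$$\Delta_a\Delta_b\big[\tilde F(w)+Y\big]\le(3\epsilon+o(1))\psi+\frac{\pi_aA_{ab}+\pi_bA_{ba}}N+o(N^{-2}),$$
where
$$A_{ab}=\Delta_b(\theta_iJ_a)-\partial_a\tilde F(w)\,\Delta_b\theta_i=\theta_i(S+b)\,\Delta_bJ_a+\big(J_a-\partial_a\tilde F(w)\big)\Delta_b\theta_i.$$
The first summand on the right is nonpositive by (i). If $\Delta_b\theta_i>0$, then $\theta_i(S)<1$, so the second is nonpositive by (iii). The same holds for $A_{ba}$.

The last two terms of (2) have second difference $-4\epsilon\psi-\epsilon/(CN^2)$. Hence $\Delta_a\Delta_bf\le0$ for large $N$. The same expansions show that
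$$\Delta_a\Delta_b\big[\tilde F(w)+Y\big]=O_\epsilon(N^{-2})\qquad\text{if }i\ne j.\tag{5}$$

**Step 4: Large sets.** Since $f(\emptyset)\ge0$ and $\Delta_af\ge\epsilon/(2N)$, we have $f\ge4$ on sets of size $CN-1$ or $CN$. Let $f_0=\min\{f,4\}$ on sets of size at most $CN$, and let $f_0=4$ on larger sets. Truncation preserves monotonicity and submodularity. Every inequality that involves a larger set involves only values equal to 4. So $f_0$ is monotone and submodular on $2^E$, and it remains so when we reset $f_0(\emptyset)=0$. On $\mathcal X$ we have $f\le9/4+O(\epsilon)$, so $f_0=f$ there.

**Step 5: Matching the polynomial.** On $\mathcal X$ we have $v=y=1-u$, and $\nu+Q=f_0+h_1+h_2$ with
$$h_1=\nu+P(u)-\tilde F(u,1-u)-4\epsilon(1-u)-\epsilon\big(2-\tfrac1{2C}\big),$$
$$h_2=\big[Q-P(u)\big]-\big[\tilde F(w)+Y-\tilde F(u,y)\big].$$
By (c), $h_1$ is a function of $u$ with value and derivative $O(\epsilon)$ and second derivative $O(1)$. Lemma 4 applies to it with $\omega=\sqrt\epsilon$ and $\delta=O(\sqrt\epsilon)$.

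The formula for $h_2$ also makes sense on partial allocations. By Lemma 2 and (ii), $|h_2|=O(\zeta)$ on $\mathcal X$. Each mixed difference is a signed sum of four terms $\Delta_a\Delta_bh_2$ with $a,b$ in different blocks. It is therefore $O_\epsilon(N^{-2})$, by Lemma 2 and (5).

For first differences, let $S$ be an allocation with agent $i$ removed, and let $a\in V_i$. Then $\pi_a=1$ and $w=(u,y)+o(1)$. Put $t_a=I(d_a)$ for ordinary $a$, and $t_a=I^\circ(u,d_a)-P'(u)$ for planted $a$. Since $I^\circ(u,0)=P'(u)$, we have $t_a=O(d_a)$ in both cases. Lemma 2 and (c) give
$$N\Delta_a\big[Q-P(u)\big]=t_a+O(\epsilon),\qquad J_a-\partial_a\tilde F(u,y)=t_a-\partial_v\tilde F(u,y)+O(\epsilon).$$
By (4),
$$N\Delta_ah_2=(1-\theta_i)t_a+\theta_i\,\partial_v\tilde F(u,y)+O(\epsilon).$$
The first term is $O(\epsilon)$ by (iii), and the second does not depend on $a$. So the first differences of $h_2$ are $O(\epsilon/N)$.

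Now choose $\delta=O(\epsilon)$ to bound the first differences. Next choose $\omega=\omega(\epsilon)$ small enough to bound the mixed differences. Finally choose $\zeta$ so small that $|h_2|\le\delta\omega$. Then Lemma 4 applies to $h_2$.

Summing the three extensions shows that $\nu+Q+\eta'$ is extendable for a constant $\eta'=O(\sqrt\epsilon)$. Take $\epsilon$ so small that $\eta'\le\eta$, and add $(\eta-\eta')s$. ∎

### A.5. Proof of Thm 1

**From an extension to an instance.** Let $f$ be a monotone submodular extension of $g$ with $f(\emptyset)=0$, and put $\ell_e=f(E)-f(E-e)$. Let $S_{\mathbf x}$ contain each $e$ independently with probability $\min\{\bar{\mathbf x}[e],1\}$. Define
$$\gamma(\mathbf x)=\sum_e\ell_e\bar{\mathbf x}[e]+\mathbb E\Big[f(S_{\mathbf x})-\sum_{e\in S_{\mathbf x}}\ell_e\Big].\tag{6}$$
The set function in brackets is monotone and submodular, so $\gamma$ is monotone and DR-submodular on $\mathbb R_+^{NR}$. It vanishes at $\mathbf 0$, equals $g$ on $\mathcal X$, and has curvature $1-\min_e\ell_e/f(\{e\})$. Take $\gamma^1=\gamma$ and all other $\gamma^r=0$.

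The kernel $k_p$ has the features $\big(2^{-p}\binom pjN^{-j}\big)^{1/2}\bar{\mathbf x}^{\otimes j}$ for $0\le j\le p$. A form of degree $j$ with coefficients $O(N^{-j})$ therefore has norm $O_p(K^{j/2})$. So our polynomials have norm $B=\mathrm{poly}(N)$, and the cubic instance serves every fixed $p\ge3$.

**The test.** Suppose that $\alpha=\nu/(\nu+1)+\epsilon$ is attainable, with $\epsilon>0$ rational. Put $\eta=\epsilon/2$ and choose $\lambda$ with $P(1-2e^{-\lambda})\ge1-\eta/2$. Choose $q$ so small that Proposition 1 applies and that, by Lemmas 1 and 2, $|Q-P(u)|\le\eta/2$ on $\mathcal X$ with probability $1-o(1)$.

Given a graph, form $g=\nu+\eta+Q$. Run the algorithm with feedback $g(\mathbf x_t)$, stopping it if it exceeds its time bound. Take $T=\mathrm{poly}(N)$ so large that the error in Def 2 is at most $\epsilon T/2$. Report a clique if some played allocation has $g\ge\nu+\epsilon$. The test never evaluates the extension.

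Without a planted clique, $g<\nu+\epsilon$ on all of $\mathcal X$ with probability $1-o(1)$.

With a planted clique of size $\lambda N$, each block misses the clique with probability at most $e^{-\lambda}$. By Markov's inequality, with probability at least 1/2 at most a fraction $2e^{-\lambda}$ of the blocks miss it. So with probability at least $1/2-o(1)$, the function $g$ comes from a valid instance and $\max g\ge\nu+1$. In that event a uniformly chosen round has expected welfare at least
$$\alpha(\nu+1)-\epsilon/2\ge\nu+3\epsilon/2.$$
Since $g\le\nu+\epsilon+4$, the test then reports a clique with probability at least $\epsilon/8$.

The test has constant advantage for cliques of size $\lambda n^{1/3}$, contradicting Hypothesis 1. Finally, $\nu/(\nu+1)$ equals 5/9 for $p=2$ and 1/2 for $p=3$. ∎

## B. Supplementary material for Section 4

### B.1. Pair correlations force high welfare

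Fix a context and write $g=\gamma(\cdot,z)$, so that $g=\sum_{i<j}g_{ij}$ on $\mathcal X$. For $\mu\in\mathcal M$ and $\mathbf x\sim\prod_i\mu_i$, define
$$V=\mathbb Eg(\mathbf x),\qquad m=\sum_i\mathbb E\big[g(\mathbf x)-g(0,x^{-i})\big],\qquad D=\sum_{i<j}D_{ij},$$
where $D_{ij}=D_{ji}=\mathbb E_{\mu_{ij}}g_{ij}-\mathbb E_{\mu_i\times\mu_j}g_{ij}$. The allocation played by Algorithm 1 has expected welfare $W=V+D/(N(N-1))$.

**Lemma 5.** *If $N\ge3$, then $V+\frac25m+\frac35D\le\frac95W$.*

*Proof.* Let $A$ contain each agent independently with probability $s$, and let $\mathbf x_A$ set the other agents' actions to zero. Put $G(s)=\mathbb Eg(\mathbf x_A)$. Then $G(0)=0$, $G(1)=V$, and
$$G'(s)=\sum_i\mathbb E\big[g(\mathbf x_{A+i})-g(\mathbf x_{A-i})\big].$$
By DR-submodularity $G'(s)\ge m$, and so $V\ge m$.

Fix $i$, and complete $\mathbf x_{A-i}$ to a profile $y^{-i}$ as follows. For $j\in A-i$, keep $y^j=x^j$. For every other $j\ne i$, draw $y^j$ from $\mu_{ij}$ conditioned on $x^i$. Draw $\tilde x^i\sim\mu_i$ independently. DR-submodularity and then monotonicity give
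$$g(\mathbf x_{A+i})-g(\mathbf x_{A-i})\ge g(x^i,y^{-i})-g(0,y^{-i})\ge g(x^i,y^{-i})-g(\tilde x^i,y^{-i}).$$
Both points on the right are feasible, so all pair terms not involving $i$ cancel. Each $y^j$ has law $\mu_j$. Hence the right side has expectation $(1-s)\sum_{j\ne i}D_{ij}$. Summing over $i$ gives $G'(s)\ge2(1-s)D$.

Use this bound on $[0,1/2]$ and $G'\ge m$ on $[1/2,1]$. We obtain
$$V\ge\tfrac34D+\tfrac12m.$$
If $D\ge0$, this gives $V+\frac25m+\frac35D\le\frac95V\le\frac95W$. If $D<0$, then $m\le V$ and $N(N-1)\ge3$ give $V+\frac25m+\frac35D\le\frac95(V+D/3)\le\frac95W$. ∎

### B.2. Proof of Thm 2 and Corollary 1

*Proof of Thm 2.* With probability at least $1-\delta/2$, we have $|\hat\gamma^r_{t-1}-\gamma^r|\le\beta^r_t\sigma^r_{t-1}$ on $\mathcal X\times\mathcal Z$ for all $r$ and $t$ (Abbasi-Yadkori, 2013; see Sessa et al., 2021, Lemma 1). Call this the confidence event.

Fix a round, with $g=\gamma(\cdot,z_t)$ and current point $\mu^t$. Put $\mathrm{wd}_t=\mathrm{ucb}_t-\mathrm{lcb}_t$. For $\mathbf y\in\mathcal X$, let $\mu^{\mathbf y}\in\mathcal M$ be the family of point masses at $\mathbf y$. Checking each pair term separately gives the identity
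$$\sum_{i<j}g(y^i,y^j,\hat x^{-ij})=g(\mathbf y)+(N-2)\sum_ig(y^i,\hat x^{-i})-\tbinom{N-1}2g(\hat{\mathbf x}).$$
Let $f_t^\star$ be the pair rewards with $g$ in place of both confidence bounds. By the identity,
$$\langle f^\star_t,\mu^{\mathbf y}\rangle=\tfrac35g(\mathbf y)+\tfrac25\sum_ig(y^i,\hat x^{-i})-b_t,\qquad b_t=\tfrac35\tbinom{N-1}2g(\hat{\mathbf x}).$$
The same termwise calculation uses only the consistency of the marginals, so
$$\langle f^\star_t,\mu^t\rangle=\tfrac35(V+D)+\tfrac25\sum_i\mathbb E_{a\sim\mu^t_i}g(a,\hat x^{-i})-b_t.$$
On the confidence event, $f_t\ge f_t^\star$ entrywise, and $\langle f_t-f_t^\star,\mu^t\rangle$ is at most
$$\mathrm{err}_t=\tfrac35\sum_{i<j}\mathbb E_{(a,b)\sim\mu^t_{ij}}\mathrm{wd}_t(a,b,\hat x^{-ij})+\tfrac{3N-8}5\sum_i\mathbb E_{a\sim\mu^t_i}\mathrm{wd}_t(a,\hat x^{-i}).$$
As in the analysis of D-SubUCB, DR-submodularity and monotonicity give
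$$\sum_i\big[g(y^i,\hat x^{-i})-g(0,\hat x^{-i})\big]\ge g(\hat{\mathbf x}+\mathbf y)-g(\hat{\mathbf x})\ge g(\mathbf y)-g(\hat{\mathbf x}).$$
Combining these relations, on the confidence event every $\mathbf y\in\mathcal X$ satisfies
$$g(\mathbf y)\le\langle f_t,\mu^{\mathbf y}-\mu^t\rangle+Z_t+\mathrm{err}_t,\tag{7}$$
where
$$Z_t=\tfrac35(V+D)+\tfrac25g(\hat{\mathbf x})+\tfrac25\sum_i\big[\mathbb E_{a\sim\mu^t_i}g(a,\hat x^{-i})-g(0,\hat x^{-i})\big].$$

Now condition only on the past and on $z_t$. By Lemma 5,
$$\mathbb EZ_t=V+\tfrac25m+\tfrac35D\le\tfrac95\,\mathbb Eg(\mathbf x_t).$$
The two sums in $\mathrm{err}_t$ average $\mathrm{wd}_t$ over the two distributions that the algorithm plays with probability 1/2 each. Each sum has total weight at most $3N^2/5$. So $\mathbb E\,\mathrm{err}_t\le\frac65N^2\,\mathbb E\,\mathrm{wd}_t(\mathbf x_t)$.

Thus $Z_t+\mathrm{err}_t-\frac95g(\mathbf x_t)-\frac65N^2\mathrm{wd}_t(\mathbf x_t)$ has nonpositive conditional mean. Its magnitude is $O(\Gamma N^2)$, since $0\le g\le\Gamma$ on $\mathcal X$ and each $D_{ij}$ is a difference of two expectations of $g$. By Azuma's inequality, with probability at least $1-\delta/2$ its sum over $t$ is at most $O\big(\Gamma N^2\sqrt{T\log(2/\delta)}\big)$.

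Projected gradient ascent with step $\eta$, on a set of diameter $d$ and with gradient norms at most $G$, has regret at most $d^2/(2\eta)+\eta G^2T/2$ (Zinkevich, 2003). Here $d\le N$ and $G=O(\Gamma NK)$, so
$$\sum_t\langle f_t,\mu^{\mathbf y}-\mu^t\rangle\le O(\Gamma N^2K\sqrt T).$$
Sum (7) at the best $\mathbf y$ in hindsight, multiply by 5/9, and use $\mathrm{wd}_t\le2\sum_r\beta^r_t\sigma^r_{t-1}$. ∎

*Proof of Corollary 1.* The impossibility statements are Thm 1. The ratio 1/2 is attained by D-SubUCB (Sessa et al., 2021, Corollary 1). For $p=1$, we have $\sum_i[g(y^i,x^{-i})-g(\mathbf x)]=g(\mathbf y)-g(\mathbf x)$. Summing the players' regrets under the total welfare design then gives ratio 1, with the same error terms. For $p=2$, use Thm 2 with $\delta=1/T$. If $N\le2$, then $|\mathcal X|\le K^2$, and GP-MW attains ratio 1 in polynomial time. ∎

## C. Supplementary material for Section 5

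*Proof of Thm 3.* Fix a rational $c'\in(0,c)$ and a small $\eta>0$. By Weierstrass's theorem, some rational polynomial vanishes at 0 and is within $\eta$ of $\min\{2,2u/\eta\}$ on $[0,1]$. Integrate it twice from 0. This gives a polynomial $P(u)=\sum_{j=3}^pa_ju^j$ with
$$|P''|\le3\qquad\text{and}\qquad|P'(u)-2u|\le2\eta\qquad\text{on }[0,1].$$
In this proof, put $Q=\sum_ja_j\mathrm{Cl}_j$.

The set function
$$f_0=1+u-(1-u)_+(1-y)_+$$
is monotone and submodular, vanishes at $\emptyset$, and equals $1+u^2$ on $\mathcal X$. Its marginal values lie in $[1/N,2/N]$ for planted vertices and in $[0,1/N]$ for ordinary ones.

Lemma 4 applies to $P(u)-u^2$ with $\omega=\sqrt\eta$ and $\delta=5\sqrt\eta$. In a $(\zeta,1)$-typical graph, Lemma 2 bounds $Q-P(u)$ by $O_\eta(\zeta)$, its first differences by $O_\eta(\zeta/N)$, and its mixed differences by $O_\eta(N^{-2})$. So Lemma 4 applies to it with $\delta=\eta$, once $\omega$ and then $\zeta$ are small enough. Hence, for a rational $\eta'=O(\sqrt\eta)$, the function $Q-u^2+\eta'$ has a monotone submodular extension $f_1$ with $f_1(\emptyset)=0$ and marginal values $O(\sqrt\eta/N)$.

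Let $f=(1-c')s+c'(f_0+f_1)$. On $\mathcal X$ it equals the explicit polynomial $g=1+c'(Q+\eta')$. Its marginal values, multiplied by $N$, lie in $[1-c',\,1+O(\sqrt\eta)]$ for ordinary vertices and in $[1,\,1+c'+O(\sqrt\eta)]$ for planted ones. So the welfare (6) has curvature at most $c'+O(\sqrt\eta)$, which is at most $c$ for small $\eta$.

Take $\lambda$ large and then $q$ small. Without a planted clique, $\max g\le1+O(\sqrt\eta)$ with probability $1-o(1)$. With a planted clique of size $\lambda N$, $\max g\ge1+c'-O(\sqrt\eta)$ with probability at least $1/2-o(1)$. For $c'$ close to $c$ and $\eta$ small, $1/(1+c)+\epsilon$ times the second bound exceeds the first by a positive constant. Since $g$ is bounded by a constant, the test of Appendix A.5, with its threshold inside this gap, has constant advantage. This contradicts Hypothesis 1. ∎
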